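\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,fullpage,mathptmx}
\DeclareMathOperator{\KS}{\mathit{C}}
\DeclareMathOperator{\CT}{\overline{\mathit{C}}}
\DeclareMathOperator{\CB}{\mathit{CB}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eop}{~$\Box$}

\begin{document}
\title{The exact range of bijection complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kolmogorov complexity of the simplest bijection that maps $x$ to $y$ lies between the maximum and the sum of the two total conditional complexities. Muchnik, Mezhirov, Shen and Vereshchagin showed that the sum is needed for some highly compressible strings. We show that for incompressible $n$-bit strings with total conditional complexities at most $k$ the worst case is $\min(n,3k/2)$. More generally, for two strings of length $n$ we find all possible joint values of their complexities, the complexity of the pair, the two total conditional complexities and the bijection complexity. The resulting region is not convex, so linear inequalities cannot describe it. All results hold with $O(\log n)$ precision.
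\end{abstract}

\section{Bijection complexity}\label{sec:main}

Let $x$ and $y$ belong to $\BB^n$, the set of binary strings of length $n\ge2$. We treat a function $\BB^n\to\BB^n$ as a finite table, so it has a plain Kolmogorov complexity $\KS$. Define the \emph{total conditional complexity} and the \emph{bijection complexity} by
\begin{align*}
\CT(y|x)&=\min\{\KS(f)\mid f\colon\BB^n\to\BB^n,\ f(x)=y\},\\
\CB(x,y)&=\min\{\KS(f)\mid f\colon\BB^n\to\BB^n \text{ is a bijection},\ f(x)=y\}.
\end{align*}
Using programs for total functions, or for permutations of the set of all strings, changes these quantities only by $O(\log n)$. We write $u\lesssim v$ for $u\le v+O(\log n)$ with an absolute constant, and $u^+$ for $\max(u,0)$. Logarithms are binary.

For partial programs, one program of length about $\max(\KS(x|y),\KS(y|x))$ converts the strings in both directions~\cite{bglvz}. Muchnik, Mezhirov, Shen and Vereshchagin~\cite{mmsv} found that total programs behave differently. They proved that
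$$
\max(\CT(y|x),\CT(x|y))\ \lesssim\ \CB(x,y)\ \lesssim\ \CT(y|x)+\CT(x|y),
$$
and for $n>2k$ constructed $n$-bit strings with $\KS(x),\KS(y)\lesssim k$ and $\CB(x,y)\ge 2k-O(1)$. (A detailed proof is given in~\cite[Theorem~3]{msv}.) These strings can be compressed to half of their length. We will see that some compressibility is unavoidable in such an example, and determine exactly how far the upper bound can be improved when the complexities of the strings are taken into account.

The \emph{profile} of the pair $(x,y)$ is the tuple
$$
(X,Y,Z,a,b,h)=\bigl(\KS(x),\ \KS(y),\ \KS(x,y),\ \CT(y|x),\ \CT(x|y),\ \CB(x,y)\bigr).
$$
Consider the following system. Its first two lines collect the known and the obvious restrictions.
\begin{gather}
X,Y\le\min(n,Z),\qquad Z-X\le a\le Y,\qquad Z-Y\le b\le X;\label{i1}\\
\max(a,b)\le h\le\min(n,Z,a+b);\label{i2}\\
h+Z\le n+a+b;\label{i3}\\
2h+Y\le n+2a+b,\qquad 2h+X\le n+a+2b;\label{i4}\\
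h+Y\le 2a+X+(n-Z)^+,\qquad h+X\le 2b+Y+(n-Z)^+.\label{i5}
\end{gather}

\medskip
\textbf{Theorem}. (a) \emph{The profile of every pair of $n$-bit strings satisfies \eqref{i1}--\eqref{i5} up to additive terms $O(\log n)$.}

(b) \emph{If non-negative integers $X,Y,Z,a,b,h$ satisfy \eqref{i1}--\eqref{i5}, then some pair of $n$-bit strings has this profile with $O(\log n)$ precision. Moreover, no coordinate of its profile is below the prescribed value by more than~$6$.}
\medskip

Here is the simplest consequence.

\medskip
\textbf{Corollary}. \emph{Let $0\le k\le n$ and $d\ge0$ be integers, and let}
$$
M=\min\Bigl(n,\ 2k,\ \frac{3k+d}{2}\Bigr).
$$
\emph{All $n$-bit strings $x,y$ with $\KS(x),\KS(y)\gtrsim n-d$ and $\CT(y|x),\CT(x|y)\lesssim k$ satisfy $\CB(x,y)\lesssim M$. Conversely, there exist $n$-bit strings with}
$$
\KS(x),\KS(y)\ge n-d-6,\qquad \CT(y|x),\CT(x|y)\lesssim k,\qquad \CB(x,y)\ge M-7.
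$$
\emph{For $d=0$ they can be chosen so that also $\KS(x|y),\KS(y|x)=O(\log n)$.}
\medskip

Thus for incompressible strings the factor $2$ of~\cite{mmsv} becomes $3/2$. Each bit of compressibility adds half a bit to the worst case, until one of the bounds $n$ and $2k$ is reached.

\smallskip
\textbf{Proof of the Corollary}. The upper bound follows from \eqref{i2} and \eqref{i4}. For the example let $e=\min(d,k,n-k)$ and take
$$
X=Y=n-e,\qquad Z=n,\qquad a=b=k,\qquad h=\lfloor M\rfloor .
$$
The system reduces to $e\le k\le n-e$, \ $k\le h\le\min(n,2k)$ and $2h\le 3k+e$. The first two conditions are clear. The last holds because $2h$ is at most each of $3k+d$, $4k$ and $2k+n$. If $d=0$, then $X=Y=Z$, and symmetry of information gives the last claim.\eop

\medskip
We now prove part (a); the examples for part (b) are built in Section~\ref{sec:examples}. The idea is to place the simplest functions between $x$ and $y$ in families of functions, so that the simpler family can be computed from a description of the other. Either family alone yields a bijection, and so do both together. As the complexity of the simpler family grows, its own bound gets worse and the joint bound gets better. Averaging them gives the factor $3/2$.

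By a \emph{graph} we mean a set $\Gamma\subseteq\BB^n\times\BB^n$, viewed as a bipartite graph with left and right vertices.

\medskip
\textbf{Lemma 1}. \emph{Let a pair $(x,y)$ with profile $(X,Y,Z,a,b,h)$ be an edge of $\Gamma$. Let $\KS(\Gamma)\lesssim\tau$ and $\log\#\Gamma\lesssim z$, where $\tau=O(n)$. Put $\alpha=\lfloor\log\deg x\rfloor$ and $\beta=\lfloor\log\deg y\rfloor$. Then}

(i) $Z\lesssim\tau+z$;

(ii) $h\lesssim\tau+\max(\alpha,\beta)$;

(iii) $h\lesssim\max(\tau+\alpha,\ 2\tau+z-Y)$ \emph{ and } $h\lesssim\max(\tau+\beta,\ 2\tau+z-X)$.

\smallskip
\textbf{Proof}. For (i), specify $\Gamma$ and the number of the edge.

For (ii), let $m=\max(\alpha,\beta)$ and remove all vertices of degree at least $2^{m+1}$. The edge $(x,y)$ survives. By K\"onig's theorem, a bipartite graph of maximal degree $D$ is a union of $D$ matchings. Find such a decomposition by exhaustive search and extend each matching to a bijection of $\BB^n$. One of these bijections maps $x$ to $y$. It is determined by $n$, $\Gamma$, $m$ and an index of $m+1$ bits.

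For (iii), note that at most $\#\Gamma/2^\beta$ right vertices have degree at least $2^\beta$, and $y$ is one of them. So $Y\lesssim\tau+z-\beta$, that is, $\beta\lesssim\tau+z-Y$. Substitute this in (ii). The second bound is symmetric.\eop

\medskip
From now on in this section, fix $x,y$ with profile $(X,Y,Z,a,b,h)$, and functions $f,g$ such that $f(x)=y$, $g(y)=x$, $\KS(f)=a$ and $\KS(g)=b$.

\medskip
\textbf{Lemma 2}. \emph{There are a set $U\ni x$ of $n$-bit strings, sets $F\ni f$ and $G\ni g$ of functions $\BB^n\to\BB^n$, and positive integers $r\le X+3$, $s\le a+3$, $t\le b+3$, called the levels of $U$, $F$, $G$, such that}
$$
\#U\le 2^{X-r+4},\qquad \#F\le 2^{a-s+4},\qquad \#G\le 2^{b-t+4}.
$$
\emph{Any one or more of these sets have joint complexity at most the largest of their levels plus $O(\log n)$.}

\smallskip
\textbf{Proof}. Enumerate three lists in parallel: the $n$-bit strings of complexity at most $X$, the functions $\BB^n\to\BB^n$ of complexity at most $a$, and those of complexity at most $b$. Items appear one at a time, with no repetitions inside a list. Give weight $2^{-k-3}$ to each item of the list with threshold $k$. This list has fewer than $2^{k+1}$ items, so the final total weight $W$ is less than $3/4$.

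Let $T_j$ be the first moment when the accumulated weight is at least $\lfloor 2^jW\rfloor/2^j$. In particular, $T_0$ is the start of the process. The items that appear after $T_j$ weigh less than $2^{-j}$ in total. Say that an item has level $j$ if it appears in the interval $(T_{j-1},T_j]$. In the list with threshold $k$, every item therefore has level at most $k+3$, and fewer than $2^{k-j+4}$ items have level~$j$.

Let $r,s,t$ be the levels of $x,f,g$ in their respective lists, and let $U,F,G$ consist of all items of these lists at these levels. Given $n,X,a,b$ and the first $j$ bits of $W$, we can run the process until $T_j$ and find all items of each level up to $j$. This gives the complexity bound.\eop

\medskip
\textbf{Proof of part (a)}. The bounds $X,Y\lesssim\min(n,Z)$ are standard. The pair $(x,y)$ is determined by $x$ and $f$, so $Z\lesssim X+a$. A constant function gives $a\lesssim Y$. Together with the symmetric bounds, this proves \eqref{i1}.

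A bijection and its inverse give $\max(a,b)\lesssim h$. The map $u\mapsto u\oplus(x\oplus y)$ gives $h\lesssim n$, and the transposition of $x$ and $y$ gives $h\lesssim Z$. Lemma~1(ii) applied to the matching $\{(u,v)\mid f(u)=v,\ g(v)=u\}$ gives $h\lesssim a+b$. This proves \eqref{i2}.

For the other inequalities we use four graphs, each containing the edge $(x,y)$.

\smallskip
\textbf{One family of functions}. The graph
$$
\Gamma_1=\{(u,f'(u))\mid u\in\BB^n,\ f'\in F\}
$$
satisfies the assumptions of Lemma~1 with $\tau=s$, $z=n+a-s$ and $\alpha\lesssim a-s$. By (iii) we have $h\lesssim\max(a,\ s+n+a-Y)$. Since $Y\lesssim n$, this means
\begin{equation}\label{e6}
h\lesssim s+n+a-Y.
\end{equation}
Let $\beta=\lfloor\log\deg y\rfloor$ in $\Gamma_1$, and let $V$ be the set of right vertices of degree at least $2^\beta$. Then $y\in V$, and $V$ is computable from $F$ and $\beta$. By (ii) we have $h\lesssim\max(a,s+\beta)$, and hence
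\begin{equation}\label{e7}
\log\#V\lesssim\min(n,\ n+a-s-\beta)=n+a-\max(a,s+\beta)\lesssim n+a-h.
\end{equation}

\smallskip
\textbf{Two families of functions}. We prove \eqref{i3} and both inequalities \eqref{i4}. This group of statements is preserved when $x$ and $y$ are exchanged, and the previous step applies to $G$ as well as to $F$. So here we may assume $s\le t$.

The graph
$$
\Gamma_2=\{(u,v)\mid f'(u)=v\text{ and }g'(v)=u\text{ for some }f'\in F,\ g'\in G\}
$$
has complexity $\lesssim t$, left degrees at most $\#F$ and right degrees at most $\#G$. By (ii), and since $t\lesssim b$ and $s\lesssim a$,
$$
h\lesssim\max(a+t-s,\ b)\lesssim a+b-s.
$$
Adding \eqref{e6}, we get the first inequality of \eqref{i4}.

Next take
$$
\Gamma_3=\{(g'(v),v)\mid v\in V,\ g'\in G\}.
$$
By \eqref{e7}, Lemma~1 applies with $\tau=t$ and $z=(n+a-h)+(b-t)$. Statement (i) gives \eqref{i3}. The right degrees are at most $\#G$, so the second bound in (iii) gives
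$$
h\lesssim\max(b,\ t+n+a+b-h-X).
$$
If the first term is the larger, then $2h+X\lesssim 2b+n$. Otherwise $2h+X\lesssim t+n+a+b\lesssim n+a+2b$. In both cases the second inequality of \eqref{i4} holds.

\smallskip
\textbf{Strings and functions}. We drop the assumption $s\le t$. By symmetry it is enough to prove the first inequality of \eqref{i5}. For the graph
$$
\Gamma_4=\{(u,f'(u))\mid u\in U,\ f'\in F\}
$$
we may take $\tau=\max(r,s)$ and $z=X-r+a-s$, and we have $\alpha\lesssim a-s$.

If $r\le s$, then (iii) gives
$$
h\lesssim\max(a,\ s-r+X+a-Y)\lesssim 2a+X-Y,
$$
because $s\lesssim a$ and $Y\lesssim Z\lesssim X+a$. If $r>s$, then (i) gives $s\lesssim X+a-Z$, and \eqref{e6} turns into $h\lesssim 2a+X-Y+(n-Z)$. In both cases we get \eqref{i5}.\eop

\section{Discussion}

\textbullet\quad
The example of~\cite{mmsv} corresponds to the solution $X=Y=a=b=k$, $Z=h=2k$. In general, by \eqref{i3} and \eqref{i4}, the bound $h\lesssim a+b$ can be tight only if
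$$
Z\lesssim n,\qquad X\lesssim n-a,\qquad Y\lesssim n-b.
$$
The closest earlier results known to us are those of~\cite{mmsv,msv} quoted above.

\medskip
\textbullet\quad
The region is not convex. For even $n$ the tuples
$$
\bigl(n,\ n,\ \tfrac{3n}2,\ \tfrac n2,\ n,\ n\bigr)\quad\text{and}\quad
\bigl(\tfrac n2,\ \tfrac n2,\ \tfrac n2,\ 0,\ \tfrac n2,\ \tfrac n2\bigr)
$$
satisfy the system, so both are profiles with logarithmic precision. Their midpoint has $Z=n$, $h+Y=3n/2$ and $2a+X=5n/4$, so it violates \eqref{i5} by $n/4$. Thus \eqref{i5} does not follow from any family of valid linear inequalities in $n,X,Y,Z,a,b,h$.

\medskip
\textbullet\quad
Part (a) gives approximate solutions, while part (b) starts from exact ones. This leaves no gap. Each inequality in \eqref{i5} is a disjunction of two linear ones. The point $n\cdot(0.8,\,0.8,\,1,\,0.6,\,0.6,\,0.7)$ satisfies all these alternatives, and all of \eqref{i1}--\eqref{i4}, with margin at least $0.1n$. For large $n$, move a profile towards this point by a suitable fraction $O((\log n)/n)$ of the distance and round the coordinates. The result is an exact integer solution. So the set of profiles and the set of non-negative integer solutions lie in $O(\log n)$-neighborhoods of each other.

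\medskip
\textbullet\quad
Let $X=Y=n$ and $a\le b\le n$. Then \eqref{i2} and \eqref{i4} give
$$
b\le h\le\min(n,\ a+b/2),
$$
and every integer $h$ in this interval gives a solution with $Z=n$. In particular, $\CT(x|y)\lesssim 2\CT(y|x)$ for incompressible strings of length $n$, and the factor $2$ is optimal. It was already known that symmetry of information fails for total conditional complexity; see, e.g.,~\cite{milovanov}.

\medskip
\textbullet\quad
The strings in the Corollary are incompressible when $d=0$, but a large gap between $h$ and $\max(a,b)$ is still rare. The set $V$ in \eqref{e7} is determined, though not computably, by the numbers $n,X,a,b,s,\beta$. So for each $n$ there are only polynomially many such sets. Hence at most $2^{n-m+O(\log n)}$ strings $y\in\BB^n$ have a partner $x\in\BB^n$ with $\CB(x,y)\ge\CT(y|x)+m$.

\medskip
\textbullet\quad
Several of our tools are borrowed. Decomposition into matchings is used in~\cite{bglvz,mmsv}, and counting vertices of large degree is the usual proof of symmetry of information. Lemma~2 is a version of the standard descriptions of algorithmic statistics; see~\cite[Section~4]{vs}. The strategy in the next section keeps nested objects and replaces them at different rates. This idea comes from Vereshchagin and Vit\'anyi's construction of strings with a given structure function~\cite{vv}. We apply it to graphs whose left and right degrees are reduced at different stages.

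\section{Examples}\label{sec:examples}

We obtain all the examples from one game. Its parameters form a small table, which we call a plan. We first show that every plan produces a pair of strings, and then find a plan for each solution of the system.

\subsection*{Shapes and plans}

Let $i,\alpha,\beta$ be non-negative integers. A graph has \emph{shape} $(i,\alpha,\beta)$ if, apart from isolated vertices, it consists of $2^i$ vertex-disjoint complete bipartite graphs, each with $2^\beta$ left and $2^\alpha$ right vertices. Its nonzero left degrees are $2^\alpha$ and its nonzero right degrees are $2^\beta$. We write $(i',\alpha',\beta')\preceq(i,\alpha,\beta)$ if
$$
\alpha'\le\alpha,\qquad\beta'\le\beta,\qquad i'+\alpha'\le i+\alpha,\qquad i'+\beta'\le i+\beta.
$$

\medskip
\textbf{Lemma 3}. \emph{Let $\Gamma$ have shape $(i,\alpha,\beta)$, let a fraction $\rho$ of its edges be declared spoiled, and let $(i',\alpha',\beta')\preceq(i,\alpha,\beta)$. Then $\Gamma$ has a subgraph of shape $(i',\alpha',\beta')$ in which the fraction of spoiled edges is at most $\rho$.}

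\smallskip
\textbf{Proof}. Each of the $2^i$ complete bipartite graphs contains $2^{\min(\alpha-\alpha',\,\beta-\beta')}$ vertex-disjoint complete bipartite graphs with $2^{\beta'}$ left and $2^{\alpha'}$ right vertices. Since $i+\min(\alpha-\alpha',\beta-\beta')\ge i'$, a subgraph of the required shape exists.

Apply to this subgraph a uniformly random automorphism of $\Gamma$ that preserves the sides. These automorphisms act transitively on the edges, so the expected fraction of spoiled edges in the image is $\rho$. Some image therefore has fraction at most $\rho$.\eop

\medskip
A \emph{plan} is a sequence of five rows $(\tau_j;i_j,\alpha_j,\beta_j)$, $j=0,\ldots,4$, of non-negative integers with the following properties:
\begin{itemize}
\item row $0$ is $(0;0,n,n)$;
\item $\tau_0\le\tau_1\le\dots\le\tau_4\le2n$;
\item $(i_j,\alpha_j,\beta_j)\preceq(i_{j-1},\alpha_{j-1},\beta_{j-1})$ for $j\ge1$.
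\end{itemize}
The \emph{size vector} of a row $(\tau;i,\alpha,\beta)$ is
$$
(i+\beta,\ \ i+\alpha,\ \ i+\alpha+\beta,\ \ \alpha,\ \ \beta,\ \ \max(\alpha,\beta)).
$$
Adding $\tau$ to every coordinate gives the \emph{price} of the row. The \emph{value} of a plan is the coordinatewise minimum of its five prices.

\medskip
\textbf{Proposition}. \emph{If a plan has value $(v_1,\ldots,v_6)$, then there is a pair of $n$-bit strings such that for each $l$ the $l$th coordinate of its profile lies between $v_l-6$ and $v_l+O(\log n)$.}

\subsection*{The game}

Fix a plan with value $(v_1,\ldots,v_6)$. The game is played on the complete graph $\Gamma_0=\BB^n\times\BB^n$. The opponent spoils edges, and a spoiled edge stays spoiled. There are six kinds of moves. In one move he may spoil
\begin{enumerate}
\item all edges at one left vertex;
\item all edges at one right vertex;
\item one edge;
\item all edges $(u,f(u))$, for one function $f$;
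\item all edges $(g(v),v)$, for one function $g$;
\item all edges $(u,f(u))$, for one bijection $f$.
\end{enumerate}
He must make fewer than $2^{v_l-6}$ moves of kind $l$, and he does not announce when he has finished.

We keep graphs $\Gamma_0\supseteq\Gamma_1\supseteq\dots\supseteq\Gamma_4$, where $\Gamma_j$ has the shape given by row $j$. We choose them at the start and may replace some of them after each move. The graph $\Gamma_j$ may be chosen at most $2^{\tau_j}$ times, counting the initial choice. We win if after each of our replies $\Gamma_4$ contains an unspoiled edge.

\medskip
\textbf{Lemma 4}. \emph{We have a winning strategy that is computable given the plan.}
\medskip

\textbf{Why this implies the Proposition}. Let the opponent enumerate, for each $l$, all objects of the corresponding type (strings, pairs, functions or bijections) that have complexity less than $v_l-6$, and make a move of kind $l$ for each. This respects his limits. Play our strategy against him, and let $(x,y)$ be an edge of the final $\Gamma_4$ that is never spoiled. All six lower bounds hold by construction.

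The plan has complexity $O(\log n)$, and the whole play can be simulated from it. The final $\Gamma_j$ is specified by its number among our choices, so $\KS(\Gamma_j)\lesssim\tau_j$. This graph contains $(x,y)$. It has $2^{i_j+\beta_j}$ non-isolated left vertices, $2^{i_j+\alpha_j}$ non-isolated right vertices and $2^{i_j+\alpha_j+\beta_j}$ edges. So $\KS(x)$, $\KS(y)$ and $\KS(x,y)$ exceed the first three coordinates of the price of row $j$ by at most $O(\log n)$.

Suppose $y$ is the $m$th neighbor of $x$ in $\Gamma_j$ in lexicographic order. Map every non-isolated left vertex to its $m$th neighbor and all other left vertices to $0^n$. This function shows that $\CT(y|x)\lesssim\tau_j+\alpha_j$. Similarly $\CT(x|y)\lesssim\tau_j+\beta_j$. Finally, $\CB(x,y)\lesssim\tau_j+\max(\alpha_j,\beta_j)$ by Lemma~1(ii). Taking the minimum over $j$ in each coordinate gives the upper bounds.\eop

\medskip
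\textbf{How we win (proof of Lemma 4)}. Give a move of kind $l$ the weight $2^{3-v_l}$. Let $W$ be the total weight of the moves made so far. Then always $W<6/8$.

Let $(\sigma_1,\ldots,\sigma_6)$ be the size vector of row $j$. A move of kind $l$ spoils at most a fraction $2^{-\sigma_l}$ of the edges of $\Gamma_j$. For the first three kinds this is immediate, since all nonzero degrees on one side are equal. A move of kind 4 spoils at most one edge at each left vertex, a move of kind 5 spoils at most one at each right vertex, and a move of kind 6 has both properties. Since $v_l\le\tau_j+\sigma_l$, we conclude that \emph{a move of weight $w$ spoils at most a fraction $2^{\tau_j}w/8$ of $\Gamma_j$}.

Start with any nested graphs of the required shapes; they exist by Lemma~3. After each move go through $j=1,2,3,4$ in this order. If the move has changed the integer $\lfloor2^{\tau_j}W\rfloor$, choose a new $\Gamma_j$ inside the current $\Gamma_{j-1}$, with a fraction of spoiled edges no larger than that of $\Gamma_{j-1}$. Such a graph exists by Lemma~3 and can be found by exhaustive search.

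The integers $\tau_j$ are non-decreasing, so a change of $\lfloor2^{\tau_j}W\rfloor$ forces a change for all larger $j$. Thus the graphs remain nested. The number $\lfloor2^{\tau_j}W\rfloor$ never decreases and takes at most $2^{\tau_j}$ values, so we respect the limit on our choices.

We show by induction on $j$ that after each reply at most a fraction $(j+1)/8$ of $\Gamma_j$ is spoiled. For $j=0$ the fraction is at most $W/8$. Let $j\ge1$. When $\Gamma_j$ was last chosen, its fraction was at most $j/8$ by the induction hypothesis. Since then $W$ has grown by less than $2^{-\tau_j}$, which adds at most $1/8$. In particular, at most $5/8$ of the edges of $\Gamma_4$ are spoiled, and we win.\eop

\subsection*{A plan for every solution}

\textbf{Proof of part (b) of the Theorem}. Let $(X,Y,Z,a,b,h)$ be a solution of \eqref{i1}--\eqref{i5} in non-negative integers; call it the \emph{target}. By the Proposition it is enough to find a plan with this value.

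Exchanging $\alpha$ and $\beta$ in every row of a plan exchanges coordinates $1,2$ and coordinates $4,5$ of its value. The system has the same symmetry, so we may assume
\begin{equation}\label{e8}
X+a\le Y+b.
\end{equation}
Row 4 will always be $(Z;0,0,0)$. This is allowed because $Z\le X+a\le 2n$, and its shape is below every shape. Its price is $(Z,\ldots,Z)$, and the price of row 0 is $(n,n,2n,n,n,n)$. Both are at least the target in every coordinate, and row 4 attains $Z$. It remains to choose rows 1--3.

Put $\mu=\max(Z-X,\ h-b)$. By \eqref{i1} and \eqref{i2} we have $0\le\mu\le a$.

\medskip
\textbf{Case 1}: $Y+h+\mu\le n+2a$. Put $\lambda=\max(Z-Y,\ h-a+\mu)$. Then $\mu\le\lambda\le h$, since $\mu\le a\le h$ and $Z-Y\le b\le h$. Take the rows
$$
\begin{array}{c|cccc}
j&\tau&i&\alpha&\beta\\\hline
1&0&n-h&h&h\\
2&a-\mu&Y-a&\mu&\lambda\\
3&b&X-b&\mu&0
\end{array}
$$
All entries are non-negative. We have $a-\mu\le b\le Z$, because $\mu\ge h-b\ge a-b$. The shape of row 1 is below that of row 0, since $h\le n$. The shape of row 2 is below that of row 1, since $\mu\le\lambda\le h$ and
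$$
Y-a+\mu\le Y-a+\lambda=\max(Z-a,\ Y+h+\mu-2a)\le n.
$$
Here we used $Z-a\le X\le n$ and the assumption of this case. The shape of row 3 is below that of row 2, since $X-b\le Y-a$ by \eqref{e8}. So we have a plan. The prices are
$$
\begin{array}{c|cccccc}
\text{target}&X&Y&Z&a&b&h\\\hline
1&n&n&n+h&h&h&h\\
2&Y+\lambda-\mu&Y&Y+\lambda&a&a+\lambda-\mu&a+\lambda-\mu\\
3&X&X+\mu&X+\mu&b+\mu&b&b+\mu
\end{array}
$$
Recall that $Z\ge X,Y$ and $h\ge a,b$. No entry is below the target:
\begin{itemize}
\item in row 1, $n+h\ge X+a\ge Z$;
\item in row 2, $Y+\lambda\ge Z$, \ $a+\lambda-\mu\ge h$, and $Y+\lambda-\mu\ge Y+b-a\ge X$;
\item in row 3, $X+\mu\ge Z$ and $b+\mu\ge h$.
\end{itemize}
Row 1 attains $h$, row 2 attains $Y$ and $a$, and row 3 attains $X$ and $b$. So the value of the plan is the target.

\medskip
\textbf{Case 2}: $Y+h+\mu>n+2a$. The equality $\mu=h-b$ would contradict \eqref{i4}. So $\mu=Z-X$, and $h+Y>2a+X+(n-Z)$. By \eqref{i5} this forces $Z>n$, and then
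$$
h+Y\le 2a+X.
$$
Put
$$
\nu=\max(Z-Y,\ h-a),\qquad \theta=X+a-Y-\nu,\qquad \delta=(Y-X+b-h)^+.
$$
Clearly $\nu,\delta\ge0$. Also $\theta=\min(X+a-Z,\ 2a+X-Y-h)\ge0$. We need three more facts:
\begin{gather}
X+h-\theta\ge Z,\label{e9}\\
X-\theta=\max(Z-a,\ Y+h-2a)\le n+b-h,\label{e10}\\
b-\theta-\nu=Y+b-X-a\ge\delta.\label{e11}
\end{gather}
The first follows from $\theta\le X+a-Z$ and $a\le h$, the second from \eqref{i3} and \eqref{i4}, and the third from \eqref{e8} and $a\le h$. Take the following rows, where the last two columns are added for checking:
$$
\begin{array}{c|cccc|cc}
j&\tau&i&\alpha&\beta&i+\alpha&i+\beta\\\hline
1&\theta&X-b&h-\theta+\delta&b-\theta&X-\theta+h-b+\delta&X-\theta\\
2&\theta+\delta&X-b+\delta&h-\theta-\delta&b-\theta-\delta&X-\theta+h-b&X-\theta\\
3&a&Y-a&0&\nu&X-\theta-\nu&X-\theta
\end{array}
$$
By \eqref{e11} we have $h-\theta-\delta\ge b-\theta-\delta\ge\nu\ge0$. Hence all entries are non-negative, and the columns $\alpha$, $\beta$, $i+\alpha$, $i+\beta$ are non-increasing. The shape of row 1 is below that of row 0, because $X-\theta\le n$ and, by \eqref{e10},
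$$
X-\theta+h-b+\delta=\max(X-\theta+h-b,\ Y-\theta)\le n.
$$
Finally, $\theta+\delta\le b-\nu\le b-h+a\le a\le Z$. So we have a plan. The prices are
$$
\begin{array}{c|cccccc}
\text{target}&X&Y&Z&a&b&h\\\hline
1&X&X+h-b+\delta&X+h-\theta+\delta&h+\delta&b&h+\delta\\
2&X+\delta&X+h-b+\delta&X+h-\theta&h&b&h\\
3&Y+\nu&Y&Y+\nu&a&a+\nu&a+\nu
\end{array}
$$
No entry is below the target. For rows 1 and 2 use \eqref{e9} and $X+h-b+\delta\ge Y$. For row 3 use $Y+\nu\ge Z$ and $a+\nu\ge h$. Row 1 attains $X$, row 2 attains $b$ and $h$, and row 3 attains $Y$ and $a$. Again the value of the plan is the target, which completes the proof of the Theorem.\eop

\end{document}
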